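# Jointly reliable solutions of Linear Programming problems with many uncertain constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski gave a conic program whose solutions violate each constraint of an LP, beyond a given tolerance, with probability at most $\kappa$, provided that the perturbations within a row are independent, symmetric and bounded. In the same model, we bound by $\kappa$ the probability that *any* constraint is violated, and we also bound the loss in optimality. The loss is measured against solutions whose typical row fluctuations are at most $\Lambda$ tolerances. One linear program loses a factor in the uncertainty level that is independent of the dimensions and, as $\kappa\to0$, asymptotically optimal among convex counterparts. For fixed $\Lambda$, $\eta>0$ and non-dyadic rational $\kappa$, a bounded number of linear programs reduces the factor to $1+\eta$. Without a bound on $\Lambda$, no polynomial-time method achieves a constant factor unless FPT = W[1].

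## 1 Introduction

A small example shows the difficulty addressed in this paper. Let $m=10^5$, let $y$ range over the unit simplex in $\mathbb R^m$, and suppose that constraint $i$ is violated when
$$2m\,y_i\,(\xi_{i,1}+\dots+\xi_{i,20}-19)>1,$$
where the $\xi_{ij}$ are independent and symmetric on $[-1,1]$. (Section 3.1 shows how such constraints arise from an LP with uncertain coefficients.) A violation needs twenty positive perturbations, so each constraint fails with probability at most $2^{-20}<10^{-6}$ at every $y$. The system as a whole behaves differently:

- At a vertex of the simplex only one constraint can fail, so the system fails with probability below $10^{-6}$.
- At the center, with random signs as perturbations, the system fails with probability above 9%.

Thus *reliable constraints do not make a reliable system, and the solutions that make the system reliable need not form a convex set.*

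Proposition 3.1 of Ben-Tal and Nemirovski [1] is a guarantee for individual constraints. Their robust counterpart with safety parameter $\Omega$ keeps each violation probability below $\exp\{-\Omega^2/2\}$. To protect $m$ rows at once with risk $\kappa$, one takes $\Omega=\sqrt{2\ln(m/\kappa)}$. The conservatism then grows with $m$, and the proposition does not say how far the result is from the best reliable solution.

We keep the model of [1], including its positive infeasibility tolerance. We say that a method *loses the factor $\theta$* if its solution is jointly reliable at the uncertainty level $\epsilon$ and is at least as good as every competitor that is jointly reliable at the level $\theta\epsilon$. Competitors must have *sensitivity* at most $\Lambda$: in every row that can fail, the typical fluctuation of the left hand side is at most $\Lambda$ tolerances. The reliability of the computed solution does not depend on this restriction. With $L=\ln(1/\kappa)$, the results are as follows.

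— One LP of polynomial size loses the factor $(1+O(L^{-1/2}))\sqrt{1+L^{-1}\ln\Lambda}$ as $\kappa\to0$, whatever the numbers of rows and variables. No convex set of reliable solutions does asymptotically better in the worst case (Propositions 3.1 and 3.2).

— For every $\eta>0$, a deterministic algorithm loses only the factor $1+\eta$, and the number of LPs it solves is independent of the dimensions (Proposition 3.3, the main result). If $\kappa$ is a fixed non-dyadic rational, such as $0.05$ or $10^{-6}$, competitors may use the full risk $\kappa$. For general $\kappa$ they may use $(1-\eta)\kappa$. For packing problems with $\epsilon\le1$ and fixed non-dyadic rational $\kappa$, this gives an approximation scheme that needs neither a tolerance nor a sensitivity bound (Corollary 3.4).

— For general LPs the sensitivity bound cannot be dropped unless FPT = W[1] (Proposition 3.5).

These results differ from earlier work in the following ways.

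- Much is known about a single row: budgeted uncertainty [6], Bernstein and entropy approximations [3, 14], sharp Gaussian comparisons [4, 15], and the guarantees in [5, 7]. Applied with risk $\kappa/m$ per row, even an exact row formula loses a factor that grows with $m$ (see Section 3.1).
- Making the row risks decision variables destroys convexity [14]. For moment-based ambiguity the resulting problem is strongly NP-hard, with some convex special cases [16]. Chen, Sim, Sun and Teo [8] obtain convex joint approximations by summing bounds on scaled expected violations. Our first LP is a relative of their construction and of the globalized counterparts of [2]. Its dimension-free loss bound and the matching lower bound are what we add.
- Approximation schemes for stochastic knapsack and bin packing [9, 12] have a separate risk level for each overflow constraint. We borrow from this literature the device of treating large coefficients exactly and replacing the small ones by a Gaussian. We know of no published approximation scheme, in the model of [1], for one risk budget shared by arbitrarily many rows.

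Section 2 defines the joint risk and gives two-sided bounds for one row. Section 3 constructs the solutions and proves the lower bounds.

## 2 Quantifying the risk of joint infeasibility

### 2.1 The uncertainty and the joint risk

Consider a solvable problem
$$\min\{c^Tx:\ x\in X\},\tag{LP}$$
where the polyhedron $X$ is given by $m$ inequalities $a_i^Tx\le b_i$ and by further linear constraints with certain data. In statements about complexity, all data and parameters are rational.

As in [1], the true coefficients of row $i$ are $\tilde a_{ij}=(1+\epsilon\xi_{ij})a_{ij}$ for $j\in J_i$, and the other coefficients are exact. We call the distribution of the perturbations *admissible* if, for each $i$, the variables $\xi_{ij}$, $j\in J_i$, are independent and symmetric on $[-1,1]$. Nothing is assumed about dependence between rows. Row $i$ has a tolerance $\delta_i>0$; the choice in [1] is $\delta_i=\delta\max[1,|b_i|]$. Let $0<\kappa<1$.

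> *A point $x\in X$ is **jointly reliable** if, for every admissible distribution,*
> $$\Pr\{\exists i:\ \tilde a_i^Tx>b_i+\delta_i\}\le\kappa .$$

Measure each row in units of its tolerance:
$$u_i(x)=\Big(\frac{\epsilon a_{ij}x_j}{\delta_i}\Big)_{j\in J_i},\qquad s_i(x)=1+\frac{b_i-a_i^Tx}{\delta_i}.$$
Then $s_i\ge1$ on $X$, and row $i$ fails when $u_i(x)^T\xi_i>s_i(x)$.

For $u\in\mathbb R^n$, let $W(u,s)$ be the supremum of $\Pr\{u^T\xi>s\}$ over independent symmetric $\xi_j\in[-1,1]$. Throughout, $\chi_j$ are independent uniform random signs. Conditioning on the $|\xi_j|$ gives
$$W(u,s)=\max_{r\in[0,1]^n}\Pr\Big\{\sum_j r_j|u_j|\chi_j>s\Big\}.\tag{1}$$
The maximum exists because the probability takes finitely many values. The function $W$ is nondecreasing in each $|u_j|$ and nonincreasing in $s$. Put
$$R_\theta(x)=\sum_{i=1}^mW(\theta u_i(x),s_i(x)).$$

At the uncertainty level $\theta\epsilon$, the worst-case probability that some row fails is exactly $\min[1,R_\theta(x)]$. One inequality is the union bound. For the other, place consecutive arcs of lengths $W(\theta u_i,s_i)$ on a circle of length 1 and choose a uniform point on the circle. Draw row $i$ from its worst distribution, conditioned on failure if the point lies in arc $i$ and on success otherwise. Each row then has its worst distribution, and some row fails with the stated probability.

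In particular, $x\in X$ is jointly reliable if and only if $R_1(x)\le\kappa$. For $\theta,\Lambda\ge1$ our competitors form the set
$$Z(\theta,\kappa,\Lambda)=\big\{x\in X:\ R_\theta(x)\le\kappa,\ \text{ and }\ \|u_i(x)\|_2\le\Lambda\ \text{ whenever }W(\theta u_i(x),s_i(x))>0\big\}.$$
This set shrinks as $\theta$ grows. The norm $\|u_i(x)\|_2$ equals $D^i_\epsilon(x)/\delta_i$, where $D^i_\epsilon(x)$ is the typical fluctuation used in the reliability index of [1].

### 2.2 Two-sided bounds for a single constraint

The convex conjugate of $\ln\cosh$ is
$$I(z)=\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big]=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},\qquad |z|\le1 .$$
For $t>0$ let
$$H_t(u)=\max\Big\{u^T\zeta:\ \zeta\in[-1,1]^n,\ \sum_jI(\zeta_j)\le t\Big\}.$$
The series shows that $I(z)\ge z^2/2$ and that $I(z/\rho)\le I(z)/\rho^2$ for $\rho\ge1$. Hence
$$H_t(u)\le\sqrt{2t}\,\|u\|_2,\qquad H_{t'}(u)\le\sqrt{t'/t}\;H_t(u)\quad(t'\ge t).\tag{2}$$

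The next statement is a tool, and we claim no novelty for it. Part (i) is the Bernstein bound [3, 14]. Part (ii) follows from Cramér's change of measure; compare the lower bound in [13].

**Proposition 2.1** *(i) For $t>0$, $W(u,H_t(u))\le e^{-t}$.*

*(ii) For $u\ne0$ and $t>1$,*
$$\Pr\{u^T\chi>(1-t^{-1/2})H_t(u)\}\ge\tfrac12e^{-t-2\sqrt t}.$$

**Proof.** We may assume that all $u_j$ are positive. Write $H=H_t(u)$. If $t\ge n\ln2$, then $H=\|u\|_1$. In this case the probability in (i) is zero, and the one in (ii) is at least $2^{-n}\ge e^{-t}$.

Otherwise choose $\lambda>0$ so that $\zeta_j=\tanh(\lambda u_j)$ satisfies $\sum_jI(\zeta_j)=t$. Fenchel's inequality, which is an equality at $\zeta$, gives
$$\lambda H=\lambda u^T\zeta=t+\sum_j\ln\cosh(\lambda u_j).$$
Since $\mathbf E e^{\lambda u_j\xi_j}\le\cosh(\lambda u_j)$, Markov's inequality proves (i).

Let $Y=u^T\chi$, and let $Q$ be the probability measure with density $e^{\lambda(Y-H)+t}$ with respect to the law of $\chi$. Under $Q$ the signs are independent, and $Y$ has mean $H$ and variance $V=\sum_ju_j^2\cosh^{-2}(\lambda u_j)$. For $w\ge0$,
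$$\frac{w^2}{2\cosh^2w}\le I(\tanh w)=\int_0^w\frac{y\,dy}{\cosh^2y}\le\frac{w\tanh w}2 .$$
The last inequality follows by differentiation from $w\cosh^{-2}w\le\tanh w$. Therefore $\lambda^2V\le2t\le\lambda H$.

By Chebyshev's inequality, the event $\lambda|Y-H|<2\sqrt t$ has $Q$-probability at least $1/2$. On this event $Y>(1-t^{-1/2})H$ and the density is at most $e^{t+2\sqrt t}$. This proves (ii). ■

To obtain linear programs, we replace $I$ by a rational convex piecewise linear function $\tilde I$ with
$$I/\ln2-1/n\le\tilde I\le I/\ln2\quad\text{on }[-1,1].$$
Such a function can be built in polynomial time. Since $I$ is Hölder continuous with exponent $1/2$, the interpolant of $I/\ln2$ on a uniform grid of $O(n^2)$ nodes has error at most $1/(3n)$. Lower the node values to rationals, by amounts between $1/(3n)$ and $2/(3n)$, and take the lower convex envelope.

For $k=1,\dots,n$ let
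$$h_k(u)=\max\Big\{u^T\zeta:\ \zeta\in[-1,1]^n,\ \sum_j\tilde I(\zeta_j)\le k\Big\}.$$
Then
$$H_{k\ln2}(u)\le h_k(u)\le H_{(k+1)\ln2}(u),\qquad h_n(u)=\|u\|_1.\tag{3}$$
By LP duality, the inequality $h_k(u)\le w$ is represented by a linear system of polynomial size in $u$, $w$ and auxiliary variables.

## 3 Jointly reliable solutions to linear programs

### 3.1 A linear counterpart with variable risk levels

If the risk of a row determines the size of its uncertainty set, the constraint is not jointly convex in the solution and the risk. We therefore impose all sizes at once and let the risk enter the right hand sides linearly. For $0<\gamma<1$ consider the LP
$$
\begin{array}{ll}
&c^Tx\to\min\\
\text{s.t.}&x\in X,\quad p\ge0,\quad\sum_ip_i\le\kappa,\\
&h_k(u_i(x))\le s_i(x)+\gamma\,(2^{k-1}p_i-1)\quad\forall i,\ \ k=1,\dots,|J_i|.
\end{array}\tag{JRC}
$$

**Proposition 3.1** *(i) If $(x,p)$ is feasible for* (JRC), *then $x$ is jointly reliable.*

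*(ii) Let $L=\ln(1/\kappa)>4$, $\Lambda\ge1$ and*
$$\theta=\frac{\sqrt{L+\ln(\Lambda/\gamma)}}{(1-\gamma)(\sqrt L-2)}.\tag{4}$$
*Then every $x\in Z(\theta,\kappa,\Lambda)$ extends to a feasible solution of* (JRC).

**Proof.** The constraints on row $i$, together with $p_i\ge0$, say that $p_i\ge\pi(u_i(x),s_i(x))$, where
$$\pi(u,s)=\gamma^{-1}\max_{1\le k\le n}2^{1-k}\,[h_k(u)-s+\gamma]_+ .$$
A row without uncertain entries has $\pi=W=0$. We prove two facts, in a form that will be used again. In both, $s\ge1$.

> **(A)** *If $\rho\ge1$ and $\pi(\rho u,s)\le p\le1$, then $W(u,s)\le p^{\rho^2}$.*

Let $k\le n$ be the largest positive integer with $2^{k-1}p\le1$. Then $h_k(\rho u)\le s$. If $k=n$, then $W(u,s)=0$ by (3). Otherwise $2^{-k}<p$, and (2), (3) give
$$H_{\rho^2k\ln2}(u)\le\rho H_{k\ln2}(u)\le s .$$
Proposition 2.1(i) yields $W(u,s)\le2^{-k\rho^2}\le p^{\rho^2}$.

> **(B)** *Let $\ell>4$, $\vartheta>0$ and $W(\vartheta u,s)\le e^{-\ell}$. If $t:=\vartheta^2(1-\gamma)^2(\sqrt\ell-2)^2\ge\ell$, then $\pi(u,s)\le\gamma^{-1}\|u\|_2\,e^{-t}$.*

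The case $u=0$ is trivial. Otherwise put $t_0=(\sqrt\ell-1)^2>1$. Since $\frac12e^{-t_0-2\sqrt{t_0}}=\frac12e^{1-\ell}>e^{-\ell}$, Proposition 2.1(ii) forces $\vartheta(1-t_0^{-1/2})H_{t_0}(u)\le s$. By (2),
$$H_t(u)\le\frac{\sqrt t\,s}{\vartheta(\sqrt{t_0}-1)}=(1-\gamma)s\le s-\gamma .$$
Consider term $k$ in the definition of $\pi$, and put $y=(k+1)\ln2$. The term vanishes if $y\le t$. If $y>t$, then
$$h_k(u)-s+\gamma\le H_y(u)-H_t(u)\le\big(\sqrt{y/t}-1\big)\sqrt{2t}\,\|u\|_2\le\frac{y-t}{\sqrt{2t}}\,\|u\|_2 .$$
Now $2^{1-k}=4e^{-y}$, $(y-t)e^{-y}\le e^{-t-1}$ and $4/(e\sqrt{2t})<1$. This proves (B).

Fact (A) with $\rho=1$ gives $R_1(x)\le\sum_ip_i\le\kappa$, which is (i).

For (ii), let $x\in Z(\theta,\kappa,\Lambda)$ and $p_i=W(\theta u_i(x),s_i(x))$. For $\vartheta=\theta$ and any $\ell\ge L$, the number $t$ in (B) satisfies
$$t\ge\big(L+\ln(\Lambda/\gamma)\big)\,\ell/L\ge\ell+\ln(\Lambda/\gamma).$$
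If $p_i>0$, take $\ell=\ln(1/p_i)$ to get $\pi(u_i(x),s_i(x))\le p_i$. If $p_i=0$, let $\ell\to\infty$ to get $\pi(u_i(x),s_i(x))=0$. Thus $(x,p)$ is feasible. ■

With $\gamma=1/\lceil\sqrt L\rceil$, the factor (4) is
$$\big(1+O(L^{-1/2})\big)\sqrt{1+L^{-1}\ln\Lambda}\qquad(L\to\infty),\tag{5}$$
uniformly in $\Lambda$. The proof works row by row, so it also applies when each of several groups of rows has its own budget $\kappa$. Groups consisting of one row give the requirement studied in [1].

Equal division of the risk has no such bound. Suppose that at some point one row has $u=\Lambda N^{-1/2}(1,\dots,1)\in\mathbb R^N$ and $s=\theta\Lambda\sqrt{2L}$, and the other rows have $u=0$. The point belongs to $Z(\theta,\kappa,\Lambda)$, by (2) and Proposition 2.1(i). By the central limit theorem, the row meets the budget $\kappa/m$ for all $N$ only if $\theta\ge\Phi^{-1}(1-\kappa/m)/\sqrt{2L}$, where $\Phi$ is the standard normal distribution function. For fixed $\kappa$, this bound grows like $\sqrt{\ln m}$.

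**Can another convex counterpart do better?** Our lower bounds use the following instances. Take a polytope $\mathcal Y\subset\mathbb R^k_+$, numbers $C_1,C_2>0$ and a positive integer $N$. Impose the certain constraints $y\in\mathcal Y$ and $x_{ij}=y_i$ for $j\le N$, together with the rows
$$\frac{C_1}\epsilon\sum_{j=1}^Nx_{ij}-\Big(\frac{NC_1}\epsilon+C_2\Big)y_i\le0,\qquad i=1,\dots,k .$$
Only the coefficients of the $x_{ij}$ in these rows are uncertain, and $\delta_i=1$. The feasible set can be identified with $\mathcal Y$, and
$$u_i=C_1y_i\,(1,\dots,1)\in\mathbb R^N,\qquad s_i=1+C_2y_i.\tag{6}$$

**Proposition 3.2** *Let $L=\ln(1/\kappa)>4$, $\Lambda\ge1$ and*
$$1\le\theta<\frac{\sqrt{L+\ln\Lambda-2}-\sqrt2}{\sqrt L}.$$
*There is an instance with $\lfloor\Lambda\rfloor$ uncertain rows in which no convex set of jointly reliable points contains $Z(\theta,\kappa,\Lambda)$.*

**Proof.** Put $k=\lfloor\Lambda\rfloor$ and $\Omega=\theta\sqrt{2L}$, so that $(\Omega+2)^2/2<L+\ln\Lambda-2$. In (6), take the unit simplex for $\mathcal Y$, with $C_1=\Lambda/\sqrt N$ and $C_2=\Lambda\Omega$. At a vertex only one row can fail, and $R_\theta\le e^{-L}$ by (2) and Proposition 2.1(i). So all vertices belong to $Z(\theta,\kappa,\Lambda)$.

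At the center, $R_1\ge k\Pr\{N^{-1/2}\sum_j\chi_j>\Omega+1\}$. As $N\to\infty$, the right hand side tends to
$$k\,(1-\Phi(\Omega+1))\ge\frac\Lambda2\cdot\frac{e^{-(\Omega+2)^2/2}}{\sqrt{2\pi}}>\frac{e^2}{2\sqrt{2\pi}}\,\kappa>\kappa .$$
For large $N$ the center is therefore not jointly reliable. ■

Thus (5) is optimal among convex counterparts, up to the factor $1+O(L^{-1/2})$.

### 3.2 An approximation scheme

The barrier of Proposition 3.2 disappears if several linear programs may be solved. Their number need not depend on the size of (LP).

**Proposition 3.3** *Let $0<\eta<1$, $0<\kappa<1$ and $\Lambda\ge1$. In each of the two cases below there is a deterministic algorithm that either returns a jointly reliable $\bar x$ with*
$$c^T\bar x\le c^Tx\quad\text{for all }x\in Z,$$
*or correctly reports that $Z$ is empty. It solves at most $f$ linear programs, and its running time is at most $f$ times a fixed polynomial in the input length.*

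*(i) For any $\kappa$, this holds with $Z=Z(1+\eta,(1-\eta)\kappa,\Lambda)$ and $f=f(\eta,\Lambda)$.*

*(ii) If the reduced denominator $q$ of $\kappa$ is not a power of $2$, it holds with $Z=Z(1+\eta,\kappa,\Lambda)$ and $f=f(\eta,\Lambda,q)$.*

**Proof.** Steps 1–4 prove the assertion for
$$Z=Z(\theta,\kappa-d,\Lambda),\qquad f=f(\theta,\Lambda,d),\tag{7}$$
where $1<\theta\le2$ and $0<d<1$. Step 5 derives (i) and (ii). All constants chosen below are rational.

**Step 1: a short list that dominates a polyhedron.** The following fact is what makes the number of LPs independent of the dimensions.

> **(C)** *Let $P$ be a polyhedron of pairs $(x,g)$ on which $g\ge0$, $\sum_lg_l\le B$, and $c^Tx$ is bounded below. Let $B,\tau>0$. By solving a number of LPs that depends only on $B/\tau$, one can build a list of points of $P$, of length bounded in terms of $B/\tau$, with the following property. For every $(x^*,g^*)\in P$, some listed point $(\bar x,\bar g)$ satisfies*
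> $$c^T\bar x\le c^Tx^*,\qquad\bar g_l\le g^*_l+\tau\quad\forall l .$$

Put $R=\lceil2B/\tau\rceil$ and run a branching procedure for $R$ rounds, starting with no coordinate marked. In each round, minimize $c^Tx$ over $P$ subject to the upper bounds imposed so far, and abandon the branch if this LP is infeasible. Then mark all unmarked coordinates $g_l$ that exceed $\tau/2$ in the solution; there are at most $R$ of them. Branch over all ways of giving the newly marked coordinates upper bounds from $\{0,\tau/2,\dots,R\tau/2\}$. At the end of each branch, list the average of its $R$ solutions. At most $R(R+1)^{R^2}$ LPs are solved.

Given $(x^*,g^*)$, follow the branch in which each bound is $g_l^*$ rounded up to the grid. The point $(x^*,g^*)$ remains feasible, so all $R$ solutions have objective at most $c^Tx^*$. A coordinate is at most $\tau/2$ as long as it stays unmarked, at most $B$ in the one round in which it is marked, and at most $g_l^*+\tau/2$ afterwards. Its average is at most $g_l^*+\tau/2+B/R\le g^*_l+\tau$. This proves (C).

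**Step 2: evaluating and comparing rows.** Write $Y\approx_\beta Y'$ if $\Pr\{Y>t\}\le\Pr\{Y'>t-\beta\}+\beta$ for all $t$, and likewise with $Y$ and $Y'$ exchanged. Errors add along a chain of such relations, and adding the same independent variable to both sides preserves the relation. By Chebyshev's inequality, it holds whenever $\mathbf E(Y-Y')^2\le\beta^3$ for some coupling. If $G$ is standard normal, then
$$\|z\|_\infty\le a\quad\Longrightarrow\quad z^T\chi\approx_{2a^{2/5}}\|z\|_2\,G.\tag{8}$$
For $\|z\|_2\ge a^{3/5}$, this follows from the Berry–Esseen theorem, which bounds the difference of the distribution functions by $\sum_j|z_j|^3/\|z\|_2^3\le a/\|z\|_2$. For smaller $\|z\|_2$, use the independent coupling.

> **(D)** *Let $\beta>0$ and $\|u\|_2\le M$. In time $f(\beta,M)$ times a polynomial in the input length, one can compute a rational $\widehat W(u,s)$ with*
> $$W(u,s)\le\widehat W(u,s)\le W(u,s-\beta)+\beta .$$

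Put $\beta'=\beta/5$, choose $a>0$ with $2a^{2/5}\le\beta'$, and let $Q=\{j:|u_j|>a\}$. Then $|Q|\le M^2/a^2$. By (8), each sum in (1) is $\approx_{\beta'}$ to a variable
$$\sum_{j\in Q}r_j|u_j|\chi_j+\nu G,\qquad r_j\in[0,1],\quad0\le\nu\le\|u_{Q^c}\|_2,$$
and every such variable arises in this way. Rounding the $r_j$ and $\nu$ down to a grid that depends only on $\beta$ and $M$ costs a further $\beta'$.

Let $V$ be the largest value of $\Pr\{Y>s-2\beta'\}$ over the resulting family of variables $Y$, whose size is bounded in terms of $\beta$ and $M$. Then
$$W(u,s)\le V+2\beta'\le W(u,s-4\beta')+4\beta'.$$
Each probability is an average of $2^{|Q|}$ normal tail values, or of indicators if $\nu=0$. We can therefore compute a rational number in $[V+2\beta',V+3\beta']$. This proves (D).

For $\alpha>0$ put $y_j(u)=(|u_j|-\alpha)_+$ and $\varphi(z)=z^2-(|z|-\alpha)_+^2$. The function $\varphi$ is Huber's convex function. It is quadratic on $[-\alpha,\alpha]$, affine on either side, and satisfies $0\le\varphi(z)\le2\alpha|z|$.

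> **(E)** *Given $\beta>0$ and $\Lambda\ge1$, every sufficiently small $\alpha>0$ has the following property. If $\|u^*\|_2\le\Lambda$ and*
> $$\sum_jy_j(u)\le\frac{\Lambda^2}\alpha,\qquad y_j(u)\le y_j(u^*)+\alpha^2\ \ \forall j,\qquad\sum_j\varphi(u_j)\le\sum_j\varphi(u^*_j)+2\alpha^2,$$
> *then $W(u,s)\le W(u^*,s-\beta)+\beta$ for all $s$.*

Let $\alpha\le1$ and $Q=\{j:|u^*_j|>\sqrt\alpha\}$, so that $|Q|\le\Lambda^2/\alpha$. Since $|u_j|\le\alpha+y_j(u)$, we have $|u_j|\le|u_j^*|+\alpha^2$ on $Q$ and $|u_j|\le2\sqrt\alpha$ off $Q$. Moreover,
$$y_j(u)^2-y_j(u^*)^2\le2\alpha^2y_j(u),\qquad\sum_{j\in Q}\varphi(u_j^*)\le2\alpha\sum_{j\in Q}|u_j^*|\le2\sqrt\alpha\,\Lambda^2 .$$
Using $u_j^2=\varphi(u_j)+y_j(u)^2$, we obtain
$$\|u_{Q^c}\|_2^2-\|u^*_{Q^c}\|_2^2\le2\sqrt\alpha\,\Lambda^2+2\alpha^2+2\alpha\Lambda^2\le\omega:=6\sqrt\alpha\,\Lambda^2 .$$

Take any $r\in[0,1]^n$, and let $\nu$ be the Euclidean norm of $(r_ju_j)_{j\notin Q}$. Define $r^*\in[0,1]^n$ as follows. On $Q$, let $r_j^*|u_j^*|=\min[r_j|u_j|,|u_j^*|]$. Off $Q$, let $r_j^*$ be a constant for which $(r^*_ju^*_j)_{j\notin Q}$ has norm $\nu^*=\min[\nu,\|u^*_{Q^c}\|_2]$.

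The parts of $\sum_jr_j|u_j|\chi_j$ and $\sum_jr^*_j|u^*_j|\chi_j$ indexed by $Q$ differ by at most $\Lambda^2\alpha^3$ in mean square, and $(\nu-\nu^*)^2\le\omega$. Applying (8) to the two remaining parts, we find that the sums are related by $\approx$ with error at most
$$(\Lambda^2\alpha^3)^{1/3}+\omega^{1/3}+4(2\sqrt\alpha)^{2/5}.$$
This tends to zero with $\alpha$, so (E) follows from (1).

**Step 3: the algorithm.** Choose $\rho\in(1,\theta)$ and $\gamma\in(0,1)$ with $(\theta/\rho)(1-\gamma)>1$. Put
$$\pi_i(x)=\pi(\rho u_i(x),s_i(x)),\qquad W_i(x)=W(\theta u_i(x),s_i(x)).$$
Apply (B) to $\rho u_i(x)$ with $\vartheta=\theta/\rho$. There $t/\ell$ tends to a limit greater than 1 as $\ell\to\infty$. Consequently $W_i(x)=0$ implies $\pi_i(x)=0$. Also, there is $p_0=p_0(\theta,\Lambda)\in(0,1)$ such that $\pi_i(x)\le W_i(x)$ whenever $x\in Z$ and $W_i(x)\le p_0$. For the other rows of a point $x\in Z$, (2) and (3) give $\pi_i(x)\le2\rho\Lambda/\gamma$. Hence
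$$\sum_i\pi_i(x)\le B:=\frac{4\Lambda}{\gamma p_0}\qquad\forall x\in Z.\tag{9}$$

Choose the remaining constants in this order:

- $\mu\in(0,1/2)$ with $(2\mu)^{\rho^2-1}B\le d/2$, and $k_0=\lceil B/\mu\rceil$;
- $\beta>0$ with $3\beta k_0\le d/2$ and $3\beta\le1-1/\theta$;
- $S>1$ with $\Lambda^2/(S-1)^2\le\beta$;
- $\alpha$ as in (E), and $\tau=\min[\mu,\beta,\alpha^2]$.

For each row with $J_i\neq\emptyset$, interpolate $\varphi$ on $[-\alpha,\alpha]$ to get a convex piecewise linear $\varphi_i$ with $\varphi\le\varphi_i\le\varphi+\tau/|J_i|$ on $\mathbb R$. Rows with $J_i=\emptyset$ never fail and are treated as part of $X$.

For a set $T$ of at most $k_0$ rows, let $P_T$ be the polyhedron of all $x\in X$ and nonnegative $g=(p,y,w,v)$ such that
$$
\begin{array}{ll}
\pi_i(x)\le p_i\ \ \forall i,\qquad\sum_ip_i\le B,&\\
|u_{ij}(x)|\le\alpha+y_{ij}\ \ \forall j,\qquad\sum_jy_{ij}\le\Lambda^2/\alpha,&i\in T,\\
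\sum_j\varphi_i(u_{ij}(x))\le w_i\le\Lambda^2+1,&i\in T,\\
S-s_i(x)\le v_i\le S,&i\in T.
\end{array}
$$
On $P_T$ the coordinates of $g$ sum to at most $B+k_0(\Lambda^2/\alpha+\Lambda^2+1+S)$, so (C) applies. For $i\in T$ we have $\|u_i(x)\|_2^2\le\Lambda^2+1+\Lambda^4/\alpha^2$, so (D) applies.

The algorithm starts with $T=\emptyset$. To process $T$, it builds the list (C) for $P_T$ with accuracy $\tau$ and treats each listed point $(\bar x,\bar g)$ as follows.

- If $|T|<k_0$, it processes $T\cup\{i\}$ for every $i\notin T$ with $\bar p_i>2\mu$.
- It *accepts* $\bar x$ if $\bar p_i\le2\mu$ for all $i\notin T$ and $\sum_{i\in T}\widehat W(u_i(\bar x),s_i(\bar x))\le\kappa-d/2$.

It returns the best accepted point. If there is none, it reports that $Z$ is empty.

Each listed point causes at most $B/(2\mu)$ recursive calls, and the depth is at most $k_0$. The number of LPs is therefore bounded in terms of $\theta,\Lambda,d$. Each LP has polynomial size, up to a factor depending on these parameters. This gives the stated running time.

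**Step 4: correctness.** Let $\bar x$ be accepted. By (A), the rows outside $T$ contribute at most
$$\sum_{i\notin T}\bar p_i^{\,\rho^2}\le(2\mu)^{\rho^2-1}B\le d/2$$
to $R_1(\bar x)$. By (D), the rows in $T$ contribute at most $\kappa-d/2$. So $\bar x$ is jointly reliable.

Now fix $x^*\in Z$. Call $T$ *good* if $\pi_i(x^*)>\mu$ for all $i\in T$. The empty set is good, and every good set has $|T|<k_0$ by (9). Take a largest good set $T$ among those processed.

For $i\in T$ we have $\pi_i(x^*)>0$, hence $W_i(x^*)>0$ and $\|u_i(x^*)\|_2\le\Lambda$. Consequently $x^*$ extends to a point $(x^*,g^*)\in P_T$, with each coordinate of $g^*$ equal to its smallest permitted value. Let $(\bar x,\bar g)$ be the listed point provided by (C). Then $c^T\bar x\le c^Tx^*$, and it remains to show that $\bar x$ is accepted.

If $\bar p_i>2\mu$ for some $i\notin T$, then $\pi_i(x^*)>2\mu-\tau\ge\mu$. The set $T\cup\{i\}$ would be good and processed, contrary to the choice of $T$. So the first acceptance condition holds.

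Fix $i\in T$, and write $(\bar u,\bar s)$ and $(u^*,s^*)$ for the data of row $i$ at $\bar x$ and $x^*$. From $\bar g\le g^*+\tau$ we get
$$y_j(\bar u)\le y_j(u^*)+\tau,\qquad\sum_j\varphi(\bar u_j)\le\sum_j\varphi(u_j^*)+2\tau,\qquad\bar s\ge\min[s^*,S]-\tau .$$
Also $\sum_jy_j(\bar u)\le\Lambda^2/\alpha$, by the definition of $P_T$. Facts (D) and (E) give
$$\widehat W(\bar u,\bar s)\le W(u^*,\min[s^*,S]-3\beta)+2\beta\le W_i(x^*)+3\beta .$$
For the last inequality, use $s^*-3\beta\ge s^*/\theta$ when $s^*\le S$, and Chebyshev's inequality when $s^*>S$. Summing over $T$ gives at most $\kappa-d+3\beta k_0\le\kappa-d/2$. Thus $\bar x$ is accepted, and the assertion is proved for (7).

**Step 5: the two cases.** For (i), take $\gamma=\eta/4$ in (JRC). As $\kappa\to0$, the factor (4) tends to $1/(1-\gamma)<1+\eta$. So there is $\kappa_0=\kappa_0(\eta,\Lambda)>0$ such that Proposition 3.1 settles all $\kappa\le\kappa_0$ with one LP. For $\kappa>\kappa_0$, apply (7) with $\theta=1+\eta$ and $d=\eta\kappa_0$.

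For (ii), we show that a risk which hardly changes with the uncertainty level must be close to a dyadic number with bounded denominator.

> **(F)** *Let $\vartheta>1$, $M\ge1$, $\Delta=1-1/\vartheta$ and $K=\lceil36M^2/\Delta^2\rceil$. If $\|u\|_2\le M$ and $s\ge1$, then*
> $$\operatorname{dist}\big(W(u,s),2^{-K}\mathbb Z\big)\le K\,[W(\vartheta u,s)-W(u,s)].$$

Let $Y=\sum_jz_j\chi_j$, with $0\le z_j\le|u_j|$, attain the maximum in (1). The event $\mathcal E=\{s/\vartheta<Y\le s\}$ has probability at most $W(\vartheta u,s)-W(u,s)$, and it contains $\{s-\Delta<Y\le s\}$.

At most $K$ of the $z_j$ exceed $\Delta/6$. Condition on the corresponding signs, and let $a$ and $b$ be the conditional probabilities of $\{Y>s\}$ and of $\mathcal E$. Let $\psi$ equal 0 up to $s-2\Delta/3$, equal 1 from $s-\Delta/3$ on, and be linear in between.

Flipping a remaining sign $\chi_j$ moves $Y$ by at most $\Delta/3$. It therefore changes $\psi(Y)$ only on $\mathcal E$, and by at most $6z_j/\Delta$. The Efron–Stein inequality [10] states that $\operatorname{Var}F\le\frac14\sum_j\mathbf E(F(\chi)-F(\chi^{(j)}))^2$, where $\chi^{(j)}$ is $\chi$ with sign $j$ flipped. Applying it under the conditional law gives
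$$a(1-a-b)\le\Pr\{\psi(Y)=1\}\Pr\{\psi(Y)=0\}\le\operatorname{Var}\psi(Y)\le\frac{9M^2}{\Delta^2}\,b .$$
Hence
$$\min[a,1-a]\le2a(1-a)\le(18M^2/\Delta^2+2)\,b\le Kb .$$
Round $a$ to the nearer of 0 and 1, and average over the conditioned signs. The average of the rounded values lies in $2^{-K}\mathbb Z$, and it differs from $W(u,s)$ by at most $K\Pr\mathcal E$. This proves (F).

Let $x\in Z(1+\eta,\kappa,\Lambda)$ and $\theta=1+\eta/2$. Apply (F) to $\theta u_i(x)$, with $M=2\Lambda$ and $\vartheta=(1+\eta)/\theta$, for every row that can fail at the level $(1+\eta)\epsilon$. The other rows have zero risk at both levels. Summation gives
$$\operatorname{dist}(R_\theta(x),2^{-K}\mathbb Z)\le K\,[R_{1+\eta}(x)-R_\theta(x)]\le K\,[\kappa-R_\theta(x)].$$
Since $q$ is not a power of 2,
$$\frac1{q2^K}\le\operatorname{dist}(\kappa,2^{-K}\mathbb Z)\le(K+1)\,[\kappa-R_\theta(x)].$$
Therefore $Z(1+\eta,\kappa,\Lambda)\subset Z(\theta,\kappa-d,\Lambda)$ with $d=1/(q2^K(K+1))$, and (ii) follows from (7). ■

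Part (i) also holds, for $\kappa\le1/2$, when the rows are known to be independent of one another. In the definitions of reliability and of $Z$, the sum of the row risks $W_i$ is then replaced by $\Psi=1-\prod_i(1-W_i)$. Since $\sum_iW_i\le\Psi/(1-\Psi)\le1$, the bound (9) survives. In the acceptance test, replace the sum by $\Psi$ evaluated at the numbers $\min[\widehat W,1]$, $i\in T$. Step 4 is unchanged, because $\Psi$ is monotone and 1-Lipschitz for the $\ell_1$ norm. In Step 5 take $\kappa_0\le\eta$, so that $\Psi\le(1-\eta)\kappa$ implies $\sum_iW_i\le\kappa$ when $\kappa\le\kappa_0$.

**Packing problems.** For these problems the tolerance, the sensitivity bound and the change of uncertainty level can all be absorbed into the objective.

**Corollary 3.4** *Consider a solvable problem $\max\{c^Tx:Ax\le b,\ x\ge0\}$ with $A\ge0$, $b>0$ and uncertainty level $\epsilon\le1$. Let the reduced denominator $q$ of $\kappa$ not be a power of $2$, and put*
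$$\mathrm{Opt}=\sup\big\{c^Tx:\ x\ge0,\ \ \Pr\{\tilde Ax\le b\}\ge1-\kappa\ \text{ for every admissible distribution}\big\}.$$
*For $0<\eta<1$, a point that satisfies these constraints exactly and has value at least $\mathrm{Opt}/(1+\eta)^2$ can be found in time $f(\eta,q)$ times a fixed polynomial in the input length.*

**Proof.** Introduce the tolerances $\delta_i=\eta b_i$. Let $x^*$ satisfy the constraints defining Opt. Then $Ax^*\le b$, because $\xi=0$ is admissible. Put $x'=x^*/(1+\eta)$.

For every $\xi$, the left hand side of row $i$ at $x'$ and level $(1+\eta)\epsilon$ is at most its value at $x^*$ and level $\epsilon$. Also $\|u_i(x')\|_2\le\epsilon a_i^Tx'/(\eta b_i)\le1/\eta$. Hence $x'\in Z(1+\eta,\kappa,1/\eta)$.

Proposition 3.3(ii), applied to the objective $-c^Tx$, gives $\bar x\ge0$ with $c^T\bar x\ge\mathrm{Opt}/(1+\eta)$ and $\Pr\{\tilde A\bar x\le(1+\eta)b\}\ge1-\kappa$ for all admissible distributions. Return $\bar x/(1+\eta)$. ■

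**Can the sensitivity bound be dropped in general?** We use a theorem of Karthik, Laekhanukit and Manurangsi [11]. Unless FPT = W[1], there are no computable functions $F,F'$ and algorithm that, given $k$ and a graph on $V$ vertices with a dominating set of size at most $k$, finds a dominating set of size at most $kF(k)$ in time $F'(k)\operatorname{poly}(V)$.

**Proposition 3.5** *Fix $\theta\ge1$ and $0<\kappa'\le\kappa<1$. Unless* FPT = W[1], *no polynomial-time algorithm finds a jointly reliable point in every instance in which some $x\in X$ has $R_\theta(x)\le\kappa'$.*

**Proof.** Given a graph on $V$ vertices and an integer $k$, let $\mathcal Y$ consist of the $y\in[0,1]^V$ whose sum over every closed neighbourhood is at least 1. Choose an integer $N=N(k)\ge8\theta^2\ln(k/\kappa')$, and use (6) with $C_1=3V$ and $C_2=3VN/2$. At the indicator of a dominating set of size at most $k$, (2) and Proposition 2.1(i) give
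$$R_\theta\le k\exp\{-N/(8\theta^2)\}\le\kappa' .$$

Suppose that an algorithm returns a jointly reliable $y$. The set $D=\{i:y_i\ge1/V\}$ is dominating. For $i\in D$, row $i$ fails when all its perturbations equal 1, because $(NC_1-C_2)y_i\ge3/2$. Thus $|D|2^{-N}\le R_1(y)<1$, and $|D|<2^{N(k)}$. A polynomial-time algorithm of this kind would contradict [11]. ■

**Conclusions.** In the uncertainty model of [1]:

1. All constraints can be protected simultaneously by one linear program. For $\kappa<e^{-4}$ its loss is bounded in terms of $\kappa$ and the sensitivity $\Lambda$ alone, and the bound is asymptotically optimal among convex counterparts as $\kappa\to0$.

2. For bounded sensitivity, the loss can be made arbitrarily close to 1 with a number of linear programs that does not depend on the dimensions. For fixed non-dyadic rational $\kappa$, no part of the risk budget has to be given up. Whether this is also true for dyadic $\kappa$ is left open.

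3. For unrestricted sensitivity, no constant loss is attainable in polynomial time unless FPT = W[1].

These are worst-case results. The function $f$ is very large and the constants in (4) have not been optimized, so we make no claim of a numerical advantage on problems of moderate size.

## References

[1] Ben-Tal, A., and Nemirovski, A. "Robust solutions of Linear Programming problems contaminated with uncertain data" – *Math. Programming* **88** (2000), 411–424.

[2] Ben-Tal, A., Boyd, S., and Nemirovski, A. "Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems" – *Math. Programming* **107** (2006).

[3] Ben-Tal, A., El Ghaoui, L., and Nemirovski, A. *Robust Optimization*, Princeton University Press, 2009.

[4] Bentkus, V., and Dzindzalieta, D. "A tight Gaussian bound for weighted sums of Rademacher random variables" – *Bernoulli* **21** (2015).

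[5] Bertsimas, D., den Hertog, D., and Pauphilet, J. "Probabilistic guarantees in robust optimization" – *SIAM J. on Optimization* **31** (2021), 2893–2920.

[6] Bertsimas, D., and Sim, M. "The price of robustness" – *Oper. Res.* **52** (2004), 35–53.

[7] Bertsimas, D., de Moor, D., den Hertog, D., and Donnini, F. "Decision-weighted limit theorems: less conservative robust optimization" – arXiv:2611.21944 (2026).

[8] Chen, W., Sim, M., Sun, J., and Teo, C.-P. "From CVaR to uncertainty set: implications in joint chance-constrained optimization" – *Oper. Res.* **58** (2010), 470–485.

[9] De, A. "Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack" – arXiv:1712.00918 (2017).

[10] Efron, B., and Stein, C. "The jackknife estimate of variance" – *Ann. Statist.* **9** (1981), 586–596.

[11] Karthik C. S., Laekhanukit, B., and Manurangsi, P. "On the parameterized complexity of approximating dominating set" – *J. ACM* **66** (2019); arXiv:1711.11029.

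[12] Li, J., and Yuan, W. "Stochastic combinatorial optimization via Poisson approximation" – arXiv:1211.1149 (2012).

[13] Montgomery-Smith, S. J. "The distribution of Rademacher sums" – *Proc. Amer. Math. Soc.* **109** (1990), 517–522.

[14] Nemirovski, A., and Shapiro, A. "Convex approximations of chance constrained programs" – *SIAM J. on Optimization* **17** (2006), 969–996.

[15] Pinelis, I. "An asymptotically Gaussian bound on the Rademacher tails" – *Electron. J. Probab.* **17** (2012), no. 35.

[16] Xie, W., Ahmed, S., and Jiang, R. "Optimized Bonferroni approximations of distributionally robust joint chance constraints" – *Math. Programming* **191** (2022).
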